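\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbf E}
\newcommand{\Z}{\mathbf Z}
\newcommand{\bmat}{\left(\begin{matrix}}
\newcommand{\emat}{\end{matrix}\right)}

\title{Triply stochastic limits in finitely many steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B51, 15A69, 11C20, 03D35.}
\keywords{Sinkhorn limits, array scaling, finite termination, undecidability.}

\begin{document}

\begin{abstract}
If finitely many row and column scalings make a positive matrix doubly stochastic, then two scalings suffice. Nothing of this kind holds in dimension three. For a certain fixed $n$, it is undecidable whether a positive integer $n\times n\times n$ array can be made triply stochastic by finitely many scalings, performed in a suitable order. When this is possible, the number of scalings required is not bounded by any computable function of the coordinates. For scalings performed in cyclic order, every finite number of steps already occurs for positive integer $2\times2\times2$ arrays.
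\end{abstract}

\maketitle

\section{Scaling in three directions}

Let $A=(a_{i,j,k})$ be an $n\times n\times n$ array of positive numbers. We number its three directions $0,1,2$. A \emph{slice} in direction $0$, $1$, or $2$ consists of the $n^2$ coordinates with a given value of $i$, $j$, or $k$, respectively. The array is \emph{triply stochastic} if each of its $3n$ slices has sum $1$. To \emph{scale} $A$ in a direction is to divide every slice in that direction by its sum. All arrays obtained from $A$ by scalings are \emph{diagonally equivalent} to $A$, that is, they have the form $(x_iy_jz_ka_{i,j,k})$ with $x_i,y_j,z_k>0$.

Sinkhorn's theorem on matrices~\cite{sink} extends to arrays. Exactly one triply stochastic array is diagonally equivalent to $A$, and scaling in the cyclic order $0,1,2,0,1,2,\ldots$ converges to it (see Bapat~\cite{bapat}, Csisz\'ar~\cite{csis}, and, for recent work, Friedland~\cite{fried}). Sometimes the limit is attained. The \emph{length} of $A$ is the least number of scalings, in any order, that make $A$ triply stochastic. The \emph{cyclic length} is the least number of scalings in cyclic order that do so. Both may be infinite.

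For example, write a $2\times2\times2$ array as the pair of its slices in direction $0$. The following array has cyclic length $4$:
\begin{align*}
\bmat 264&6\\22&8\emat,\ \bmat 99&21\\77&3\emat
&\xrightarrow{\ 0\ } \frac1{600}\bmat 528&12\\44&16\emat,\ \frac1{600}\bmat 297&63\\231&9\emat\\
&\xrightarrow{\ 1\ } \frac1{300}\bmat 176&4\\44&16\emat,\ \frac1{300}\bmat 99&21\\231&9\emat\\
&\xrightarrow{\ 2\ } \frac1{50}\bmat 16&4\\4&16\emat,\ \frac1{50}\bmat 9&21\\21&9\emat\\
&\xrightarrow{\ 0\ } \frac1{20}\bmat 8&2\\2&8\emat,\ \frac1{20}\bmat 3&7\\7&3\emat.
\end{align*}

No matrix behaves like this. Nathanson~\cite{nath} proved that a positive $2\times2$ matrix that attains its limit does so within two scalings, and asked whether there is a bound $L^*(n)$ for $n\times n$ matrices. Ekhad and Zeilberger~\cite{ez} found $3\times3$ matrices that attain the limit at the second scaling. Cohen and Nathanson~\cite{cn} then proved that the bound is $2$ for every size and for all prescribed row and column sums. Because a repeated scaling has no effect, their theorem covers every order of row and column scalings. One can therefore decide whether a positive rational matrix has finite length by trying two sequences of two scalings.

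For arrays, finite termination has been studied in statistics, where scaling is called iterative proportional fitting. Haberman~\cite{hab} and Coons, Langer, and Ruddy~\cite{clr} give conditions on a model under which one cycle reaches the limit from a constant initial array. We consider arbitrary positive initial arrays, and show that the two-step theorem cannot be extended to dimension three, even with a bound that depends computably on the array.

\begin{theorem}\label{main}
Let $\mathcal K$ be a recursively enumerable set of nonnegative integers. There exist an integer $n$, a positive triply stochastic $n\times n\times n$ array $S$ with rational coordinates, and a computable sequence $(A_k)_{k=0}^\infty$ of positive integer arrays, all diagonally equivalent to $S$, such that $A_k$ has finite length if and only if $k\in\mathcal K$.
\end{theorem}

\begin{corollary}\label{undec}
There is an integer $n$ with the following properties.
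\begin{enumerate}
\item No algorithm decides whether a positive integer $n\times n\times n$ array has finite length.
\item There is no computable function $F$ such that every positive integer $n\times n\times n$ array of finite length has length at most $F(\max a_{i,j,k})$.
\end{enumerate}
\end{corollary}

There is also a version for matrices. A \emph{broken diagonal} of an $N\times N$ matrix $(b_{p,q})$ consists of the coordinates with a given value of $p+q$ modulo $N$. \emph{Diagonal normalization} divides every broken diagonal by its sum.

\begin{corollary}\label{diag}
There is an integer $N$ for which it is undecidable whether some finite sequence of row scalings, column scalings, and diagonal normalizations transforms a given positive integer $N\times N$ matrix into a doubly stochastic matrix whose broken diagonals all have sum $1$.
\end{corollary}

In these three statements the order of the operations may be chosen freely, and the proofs use that freedom. For the cyclic order we do not prove undecidability, but we show that the analogue of $L^*(n)$ does not exist even for $n=2$.

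\begin{theorem}\label{small}
For every positive integer $L$ there is a positive integer $2\times2\times2$ array of cyclic length exactly $L$.
\end{theorem}

Theorem~\ref{small} is proved in Section~\ref{sec:small}. The proof of Theorem~\ref{main} rests on two constructions. In Section~\ref{sec:forbid} we attach a polynomial condition to each direction, so that after one scaling that violates its condition the limit can never be attained. In Section~\ref{sec:jumps} we construct a positive array that stores a number, multiplies it exactly by constants selected by the order of the scalings, and can finally erase it. In Section~\ref{sec:programs} several such numbers become the registers of a machine. The register machines, and the device of storing an integer as an exponent, come from Minsky~\cite{minsky} and Shepherdson and Sturgis~\cite{ss}.

\section{Weighted arrays}\label{sec:weighted}

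Let $\Omega_0,\Omega_1,\Omega_2$ be finite probability spaces in which every point has positive rational probability. We write $\E$ for expectation. A \emph{weighted array} is a positive function $W$ on the product space $\Omega_0\times\Omega_1\times\Omega_2$. Let $\E_iW$ be the function on $\Omega_i$ obtained by averaging over the other two variables. Scaling in direction $i$ replaces $W$ with $W/\E_iW$. We call $W$ \emph{stochastic} if $\E_iW=1$ for $i=0,1,2$.

Weighted arrays are only a notation for ordinary arrays with repeated slices. Let $n$ be a common denominator of the probabilities, repeat every point of probability $p$ exactly $np$ times, and divide $W$ by $n^2$. The result is an $n\times n\times n$ array whose slice sums are the values of the functions $\E_iW$. This correspondence commutes with scaling.

Fix a stochastic weighted array $S$. A \emph{state} is a triple $g=(g_0,g_1,g_2)$, where $g_i$ is a positive function on $\Omega_i$, considered up to a positive constant factor. The state represents the array $Sg_0g_1g_2$. If $\{i,j,k\}=\{0,1,2\}$, then scaling in direction $i$ leaves $g_j$ and $g_k$ unchanged and replaces $g_i$ with
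\begin{equation}\label{update}
\frac1{\E_i(Sg_jg_k)}.
\end{equation}
The \emph{constant state} is $(1,1,1)$.

\begin{lemma}\label{constant}
An array $W=Sg_0g_1g_2$ that is the result of a scaling is stochastic if and only if its state is constant.
\end{lemma}

\begin{proof}
We have $\E W=1$. If the state is constant, then $W=S$. If $W$ is stochastic, then
\[
\E\bigl((W-S)\log(W/S)\bigr)=\sum_{i=0}^2\E\bigl((\E_iW-\E_iS)\log g_i\bigr)=0.
\]
The function $(W-S)\log(W/S)$ is positive wherever $W\ne S$. Therefore $g_0g_1g_2=1$, and each $g_i$ is constant.
\end{proof}

If $S$ and $S'$ are stochastic weighted arrays on spaces $\Omega_i$ and $\Omega'_i$, then their tensor product is a stochastic weighted array on the spaces $\Omega_i\times\Omega'_i$. By~\eqref{update}, a scaling acts on a tensor product of states by acting on each factor.

\section{Cyclic lengths of $2\times2\times2$ arrays}\label{sec:small}

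\begin{proof}[Proof of Theorem~\ref{small}]
Let $\Omega_i=\{1,-1\}$, with equal probabilities and coordinate $\sigma_i$. For $0\le b<1/2$, the array
\[
S=1+b\sigma_1\sigma_2+\tfrac12\sigma_0\sigma_1\sigma_2
\]
is positive and stochastic. Write a state as $(1+x\sigma_0,1+y\sigma_1,1+z\sigma_2)$ with $x,y,z\in(-1,1)$. By~\eqref{update}, the three scalings are
\[
x\mapsto-\frac{yz}{2(1+byz)},\qquad y\mapsto-\Bigl(b+\frac x2\Bigr)z,\qquad z\mapsto-\Bigl(b+\frac x2\Bigr)y.
\]
If $y_r,z_r$ are the values at the beginning of the $r$th cycle, then
\[
y_{r+1}=-\beta_rz_r,\qquad z_{r+1}=\beta_r^2z_r,\qquad\text{where}\quad
\beta_r=b-\frac{y_rz_r}{4(1+by_rz_r)}.
\]

Start with $x=0$ and $y_1=z_1=1/2$. Each $\beta_r$ is a continuous function of $b$. For $b=0$, induction gives $y_rz_r>0$ and $\beta_r<0$ for all $r$. Since $\beta_1(1/4)>0$, the function $\beta_1$ has a least positive zero $b_1<1/4$. If $b_r$ is the least positive zero of $\beta_r$, then $\beta_{r+1}(b_r)=b_r>0$, and so $\beta_{r+1}$ has a least positive zero $b_{r+1}<b_r$. Thus, for $b=b_r$,
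\begin{equation}\label{betas}
\beta_1\cdots\beta_{r-1}\ne0,\qquad \beta_r=0,
\end{equation}
and $y_qz_q\neq0$ for $q\le r$.

The recurrence can be run backwards by means of the identities
\[
y_qz_q=\frac{4(b-\beta_q)}{1-4b(b-\beta_q)}\quad(q\le r),\qquad
\beta_q=-\frac{z_{q+1}}{y_{q+1}},\quad z_q=\frac{y_{q+1}^2}{z_{q+1}}\quad(q<r).
\]
With $\beta_r=0$, these express all $y_q,z_q$ with $q\le r$ as rational functions of $b$ and $z_r$. The functions have rational coefficients, and no denominator vanishes at the values just found. Replacing $b$ and $z_r$ with nearby rational numbers, we obtain a positive rational array that satisfies~\eqref{betas}.

After $3r$ scalings this array has $(x,y,z)=(-2b,0,0)$, and the next scaling produces the constant state. Its cyclic length is $3r+1$. Given $L\le3r+1$, perform the first $3r+1-L$ scalings, renumber the directions cyclically, and clear denominators. The resulting array has cyclic length $L$.
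\end{proof}

\section{How to forbid a scaling}\label{sec:forbid}

Let $S$ be a stochastic weighted array with rational values, and let $D\ge1$. Suppose that for each direction $i$, with $\{i,j,k\}=\{0,1,2\}$, we are given a polynomial $\Gamma_i$ in the values of $g_j$ and $g_k$. We assume that $\Gamma_i$ has rational coefficients, is homogeneous of degree $D$ in each of the two functions, and satisfies $\Gamma_i(1,1)=0$. A scaling in direction $i$ is \emph{permitted} at the state $g$ if $\Gamma_i(g_j,g_k)=0$.

\begin{lemma}\label{forbid}
There exist a stochastic weighted array $S'$ with rational values, and a computable map $g\mapsto g'$ from rational states of $S$ to rational states of $S'$, with the following property. A sequence of scalings takes $g'$ to the constant state if and only if it takes $g$ to the constant state and every scaling along the way is permitted.
\end{lemma}

\begin{proof}
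Replace $S$ and $g$ with their $D$th tensor powers. A form of degree $D$ in $g_j$ is a linear form in the $D$th tensor power of $g_j$. We may therefore assume that
\[
\Gamma_i(g_j,g_k)=\E(G_ig_jg_k),
\]
where $G_i$ is a function on $\Omega_j\times\Omega_k$ with rational values and $\E G_i=0$.

Let $\Omega'_i=\Omega_i\times\{-1,0,1\}$, where the new coordinate $\tau_i$ is uniform and independent of the old one. Let $\psi_i=3\tau_i^2-2$, so that $\E\tau_i=\E\psi_i=0$. For a small rational $\varepsilon>0$, the array
\[
S'=S+\varepsilon\bigl(\tau_0G_0+\tau_1G_1+\tau_2G_2-\psi_0\psi_1-\psi_0\psi_2-\psi_1\psi_2\bigr)
\]
is positive and stochastic. Let $g'_i$ be $g_i$, regarded as a function on $\Omega'_i$.

For any state $h$ of $S'$, put $p_i=\E(\psi_ih_i)$. Consider a scaling in direction $0$; the other directions are symmetric. We have
\[
\E_0(S'h_1h_2)=\mu+\gamma\tau_0-\delta\psi_0,
\]
where $\mu$ is a function on $\Omega_0$ and
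\[
\gamma=\varepsilon\E(G_0h_1h_2),\qquad \delta=\varepsilon(p_1\E h_2+p_2\E h_1).
\]
After the scaling,
\[
3p_0=\E\left(\frac1{\mu-\delta+\gamma}+\frac1{\mu-\delta-\gamma}-\frac2{\mu+2\delta}\right),
\]
and all three denominators are positive. Suppose that $p_1,p_2\ge0$. By the strict convexity of $1/x$, the new $p_0$ is nonnegative, and it is zero only if $\gamma=p_1=p_2=0$.

If $h$ does not depend on the new coordinates, then every $p_i$ is zero, $\mu=\E_0(Sh_1h_2)$, and $\gamma=\varepsilon\Gamma_0(h_1,h_2)$. Thus permitted scalings act on $g'$ exactly as they act on $g$. The first scaling that is not permitted makes the corresponding $p_i$ positive. A repetition of a scaling changes nothing, and a scaling in another direction $j$ makes $p_j$ positive. By induction, from then on all $p_i$ are nonnegative, and the one that belongs to the most recent direction is positive. The constant state has $p_0=p_1=p_2=0$, and so it is never reached.
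\end{proof}

\section{An array with jumps}\label{sec:jumps}

All congruences in this section are modulo $3$, and the \emph{direction} of an integer is its residue. Fix a positive integer $T\equiv2$ and finitely many \emph{jumps} $(s,t)$, where the \emph{source} $s$ and the \emph{target} $t$ are multiples of $3$ between $0$ and $T$. We assume that $0$, $T$, and the sources and targets of all the jumps are at distance at least $30$ from one another. Each jump also has a fixed positive rational number $\kappa$.

Let $d_x=2$ for $1\le x\le T$, with the following exceptions for each jump:
\begin{gather*}
d_{s-j}=12-j\quad(2\le j\le9),\qquad d_s=11,\qquad d_{s+1}=0,\qquad d_{s+2}=10,\\
d_{t-2}=d_{t-1}=3.
\end{gather*}
Near a source this sequence is $2,2,3,4,\ldots,10,2,11,0,10,2,2$, and near a target it is $2,2,3,3,2,2$. Every term is less than the sum of the two preceding terms.

Let $\eta_x=-(d_1+\cdots+d_x)$, and let $\Lambda$ be a large integer. For $0\le x\le T$, put $u_x=\Lambda^{\eta_x}$, except that $u_{s+1}=2u_s$ for each source $s$. Put $u_x=0$ for $x>T$. As $\Lambda\to\infty$ we have, for indices at most $T$,
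\begin{equation}\label{decay}
u_{x+1}=O(u_x),\qquad u_{x+2}=o(u_x),\qquad u_{x+2}^2=o(u_xu_{x+3}).
\end{equation}
The \emph{multiplier} of the jump $(s,t)$ is
\begin{equation}\label{mult}
\lambda=\kappa\Lambda^{\eta_s-\eta_{t-1}-5}.
\end{equation}

\begin{theorem}\label{jumps}
For every sufficiently large $\Lambda$ there exist a stochastic weighted array $S$ with rational values and, for each $x\geq0$, functions $f_x(\rho)$ on the space in the direction of $x$, with the following properties.
\begin{enumerate}
\item If $x\le T$ and $0<\rho<1/u_x$, then $f_x(\rho)$ is positive, and its values are polynomials in $\rho$ with rational coefficients. If $x>T$, then $f_x(\rho)=1$ for all $\rho>0$.
\item If a state contains the two functions on the left of one of the \emph{rules}
\begin{align}
f_{x-2}(\rho),\ f_{x-1}(\rho)&\ \longrightarrow\ f_x(\rho)\qquad(2\le x\le T+3),\tag{$M_x$}\\
f_{s-2}(\rho),\ f_s(\rho)&\ \longrightarrow\ f_{t-1}(\lambda\rho),\tag{$J$}\\
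f_{s-2}(\rho),\ f_{t-1}(\lambda\rho)&\ \longrightarrow\ f_t(\lambda\rho),\tag{$J'$}
\end{align}
then scaling in the third direction produces the function on the right. There are rules $J$ and $J'$ for each jump. If the parameters on the left lie in the ranges given in \textup{(1)}, then so does the parameter on the right.
\item There are functions $w_i$ on $\Omega_i$, and functions $\theta_x$ on $\Omega_i$ for $0\le x\le T$ and $x\equiv i$, all with rational values, such that, for $y\equiv i$,
\[
\E(w_if_y(\rho))=1,\qquad
\E(\theta_xf_y(\rho))=\begin{cases}\rho&\text{if }x=y,\\0&\text{if }x\ne y.\end{cases}
\]
\end{enumerate}
\end{theorem}

We first solve a linear problem. Let $v_x=1$, except that
\[
v_{s+1}=3/4\quad\text{for each source }s,\qquad v_{T-2}=1-u_T^2/u_{T-2}^2.
\]
Let $h_x=0$, except that
\[
h_{s-1}=-u_s^2\quad\text{for each source }s,\qquad h_{T-3}=h_{T-2}=u_T^2.
\]

\begin{lemma}\label{linear}
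There are rational numbers $H(x,y)=H(y,x)$, defined for $x,y\ge0$ and equal to zero if $\max(x,y)>T$, such that
\begin{align}
H(y,x-2)+H(y,x-1)+H(y,x)&=0&&(x\ge2,\ y\equiv x),\label{LM}\\
H(y,s-2)+H(y,s)+\lambda H(y,t-1)&=0&&(y\equiv2),\label{LJ}\\
H(y,s-2)+\lambda H(y,t-1)+\lambda H(y,t)&=0&&(y\equiv0),\label{LK}
\end{align}
and
\begin{gather}
H(x,x)=v_xu_x^2,\qquad H(x,x+1)=h_x,\label{band}\\
H(s-2,s)=H(s-2,t-1)=0\label{zeros}
\end{gather}
for every jump. Moreover, $H(x,y)=o(u_xu_y)$ as $\Lambda\to\infty$ for all distinct $x,y\le T$.
\end{lemma}

\begin{proof}
We shall choose numbers $R(x,y)=R(y,x)$ for $x\equiv y$, and define the symmetric function $H$ by
\begin{equation}\label{HR}
H(x,y)=\begin{cases}
R(x,y)-R(x+1,y+1)&\text{if }y\equiv x,\\
R(x+2,y+1)-R(x,y+2)&\text{if }y\equiv x+1.
\end{cases}
\end{equation}
Then~\eqref{LM} holds automatically, because its three terms are
\begin{gather*}
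R(y+2,x-1)-R(y,x),\qquad R(x+1,y+1)-R(x-1,y+2),\\
R(y,x)-R(y+1,x+1).
\end{gather*}
Begin with
\begin{equation}\label{base}
R(x,x)=R_x=\sum_{y\ge x}v_yu_y^2,\qquad R(x,x+3)=R_{x+2}-h_x,
\end{equation}
and with all other values zero. This gives~\eqref{band}. Since $R_T=h_{T-2}$, the numbers $R(x,y)$, and hence $H(x,y)$, vanish when $\max(x,y)>T$. Also $R(s-1,s+2)=R_{s+1}+u_s^2=R_s$, which gives $H(s,s-2)=0$.

For each jump we now change eighteen of the zero values. Substitute~\eqref{HR} into~\eqref{LJ} with $y-1$ in place of $y$. By~\eqref{LM}, equation~\eqref{LK} says that $H(y,s-2)=\lambda H(y,t-2)$. The two equations become, for $y\equiv0$,
\begin{gather*}
\begin{split}
R(y,s)-R(y+1,s-2)+R(y+1,s+1)&-R(y-1,s+2)\\
&+\lambda R(y-1,t-1)-\lambda R(y,t)=0,
\end{split}\\
R(y+2,s-1)-\lambda R(y+2,t-1)=R(y,s)-\lambda R(y,t).
\end{gather*}
Each argument of a value that we change will be within distance $7$ of $s$ or $t$. Consequently, different jumps do not interfere, and all terms of these equations vanish unless $y$ is within distance $9$ of $s$ or $t$.

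We use the following local notation. For $|j|\le12$, write $j$ for $s+j$ and $j'$ for $t+j$; thus $-1'$ means $t-1$. Multiply $u_x$ and $R(x,y)$ by $\lambda$ once for each primed argument. In particular, $u_{j'}$ now means $\lambda u_{t+j}$, and $R_{j'}$ means $\lambda^2R_{t+j}$, so that $R_{j'}-R_{(j+1)'}=u_{j'}^2$. For $y\equiv0$, let $[c]_y=R(y^*,c)$, where $y^*$ is the one of $y-1,y,y+1$ that is congruent to $c$. The equations are now
\begin{gather}
[0]_y+[1]_y+[-1']_y=[-2]_y+[2]_y+[0']_y,\label{T1}\\
[-1]_{y+3}-[-1']_{y+3}=[0]_y-[0']_y.\label{T2}
\end{gather}
Put
\[
X=R_2-R_3+R_4,\qquad Y=X+R_0-R_1,\qquad V=X-R_1-R_{-1}.
\]
We assign the values $[c]_y$ in the following table. All other rows are zero.
\[
{\small
\begin{array}{c|ccccccc}
y\backslash c&-2&-1&0&1&2&-1'&0'\\ \hline
-6&R_{-3}&V+R_{-3}&0&0&0&V+R_{-3}&V\\
-3&R_{-2}&R_{-2}&R_{-1}&R_0&0&V+R_{-2}&Y\\
0&R_0&R_{-1}&R_0&R_1&R_0&Y&X\\
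3&0&R_0&R_2&R_3&R_2&X&R_2+R_4\\
6&0&0&0&0&R_4&R_4&0\\ \hline
-3'&Y+u_{-2'}^2&R_{-2'}&Y&0&0&R_{-2'}&R_{-1'}\\
0'&X&Y&X&X-u_{-1'}^2&X&R_{-1'}&R_{0'}\\
3'&R_{1'}&X-u_{0'}^2&R_{2'}&0&0&R_{1'}&R_{2'}
\end{array}}
\]
The table agrees with~\eqref{base}. It respects symmetry: the new values that occur twice are $R(-1,-1')=Y$ and $R(0,0')=R(2,-1')=X$. Each row satisfies~\eqref{T1}, and each pair of consecutive rows, including the zero rows, satisfies~\eqref{T2}. Finally, $R(0,0')=R(1',-2)$, which gives $H(s-2,t-1)=0$.

It remains to prove the estimate. We claim that $R(x,y)=o(u_xu_y)$ for distinct $x,y\le T$. We have $R_x=O(u_x^2)$ and $R(x,x+3)=O(u_{x+2}^2)$, so~\eqref{decay} proves the claim for the values in~\eqref{base}. For the new values, note that the local notation does not change the quotient $R(x,y)/(u_xu_y)$. Measure the $u_x$ in units of $\Lambda^{\eta_s-5}$, and the $R(x,y)$ in the square of this unit. Then $u_x$ is a constant multiple of $\Lambda^{e_x}$, where
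\begin{gather*}
\begin{array}{c|ccccccccccccc}
x&-7&-6&-5&-4&-3&-2&-1&0&1&2&3&4&5\\ \hline
e_x&58&52&45&37&28&18&16&5&5&-5&-7&-9&-11
\end{array}\\[4pt]
\begin{array}{c|ccccccccc}
x&-4'&-3'&-2'&-1'&0'&1'&2'&3'&4'\\ \hline
e_x&8&6&3&0&-2&-4&-6&-8&-10
\end{array}
\end{gather*}
In particular, $X=O(\Lambda^{-10})$, $Y=O(\Lambda^{10})$, and $V=O(\Lambda^{32})$. Each of the eighteen new values satisfies $R(x,y)=O(\Lambda^r)$ with $r<e_x+e_y$:
\[
{\small
\begin{array}{cc|cc|cc}
(x,y)&r<e_x+e_y&(x,y)&r<e_x+e_y&(x,y)&r<e_x+e_y\\ \hline
(-7,-1)&56<74&(0,0')&-10<3&(-3',0)&10<11\\
(-7,-1')&56<58&(2,-1')&-10<-5&(1',-2)&-10<14\\
(-6,0')&32<50&(3,0')&-10<-9&(1',1)&0<1\\
(-4,-1')&36<37&(5,-1')&-18<-11&(4',-2)&-8<8\\
(-3,0')&10<26&(-2',-2)&10<21&(2',-1)&-4<10\\
(-1,-1')&10<16&(-4',-1)&6<24&(3',0)&-12<-3
\end{array}}
\]
This proves the claim. For distinct arguments, a diagonal value of $R$ enters~\eqref{HR} in only two cases: $R_{x+2}$ occurs in $H(x,x+1)$ and in $H(x+2,x)$. By~\eqref{decay}, it is both $o(u_xu_{x+1})$ and $o(u_xu_{x+2})$. All other terms are covered by the claim and $u_{x+1}=O(u_x)$.
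\end{proof}

\begin{proof}[Proof of Theorem~\ref{jumps}]
For $0\le x\le T$, let $\sigma_x$ take each of the values $1$ and $-1$ with probability $v_x/2$, and, if $v_x<1$, the value $0$ with probability $1-v_x$. Let $\Omega_i$ be the set of vectors $(\sigma_x)_{x\equiv i}$. We give it the product measure multiplied by the density
\[
1+\sum_{\substack{x<y\le T\\ x\equiv y\equiv i}}\frac{H(x,y)}{u_xu_yv_xv_y}\,\sigma_x\sigma_y.
\]
For large $\Lambda$ this is a probability measure with positive rational values. It does not change the distribution of any single $\sigma_x$. It is invariant under the simultaneous change of all signs, so odd functions have mean zero.

Put $\varphi_x=u_x\sigma_x$ for $x\leq T$, and $\varphi_x=0$ for $x>T$. Then $\E(\varphi_x\varphi_y)=H(x,y)$ for $x\equiv y$. The Gram matrix of the $\sigma_x$ in a given direction tends to an invertible diagonal matrix. Hence, for large $\Lambda$, the span of these functions has a basis $(\theta_x)$ dual to $(\varphi_x)$. The functions $\theta_x$ are odd, have rational values, and satisfy
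\begin{equation}\label{dual}
\theta_x=O(1/u_x),\qquad \sum_{y\equiv x,\ y\le T}H(y,x)\theta_y=\varphi_x.
\end{equation}

Let $z=T-2$, which has direction $0$. Define
\[
f_x(\rho)=1+\rho\varphi_x\quad(x\ne z),\qquad
f_z(\rho)=1+\rho\varphi_z-\rho^2u_z^2(1-\sigma_z^2),
\]
and $w_0=\sigma_z^2/v_z$, $w_1=w_2=1$. Property (1) is clear. Property (3) follows from parity and $\sigma_z^2(1-\sigma_z^2)=0$. Note that $\E f_x(\rho)=1$ for $x\ne z$, and $\E f_z(\rho)=1-\rho^2u_T^2$.

Suppose that $x\not\equiv y$ and that $i$ is the third direction. Let $w_{x,y}=w_i$, except that for each source $s$ we put
\[
w_{s-1,s}=w_{s,s-1}=4(1-\sigma_{s+1}^2).
\]
This exceptional function on $\Omega_1$ is even and has mean $1$. Thus $\E(w_{x,y}f_a(\rho))=1$ for all $a\equiv i$ in every case. Define
\[
S=1+\sum_{\substack{x<y\le T\\ x\not\equiv y}}H(x,y)\,\theta_x\theta_yw_{x,y}.
\]
By Lemma~\ref{linear} and~\eqref{dual}, each term of the sum tends to zero, and so $S$ is positive for large $\Lambda$. If $b\not\equiv c$ and $i$ is the third direction, then
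\begin{equation}\label{marginal}
\begin{split}
\E_i\bigl(Sf_b(\rho)f_c(\rho')\bigr)={}&\E f_b(\rho)\,\E f_c(\rho')+\rho\rho'H(b,c)w_{b,c}\\
&+\sum_{y\equiv i,\ y\le T}\bigl(\rho H(y,b)+\rho'H(y,c)\bigr)\theta_y.
\end{split}
\end{equation}
Taking $b,c>T$ shows that $S$ is stochastic.

Consider a rule $f_b(\rho),f_c(\rho')\to f_a(\rho'')$. By~\eqref{LM}--\eqref{LK} and~\eqref{dual}, the sum on the second line of~\eqref{marginal} equals $-\rho''\varphi_a$. We evaluate the first line by~\eqref{band} and~\eqref{zeros}.
\begin{itemize}
\item For the rules $M_{T-1}$ and $M_T$, it is $(1-\rho^2u_T^2)+\rho^2u_T^2=1$.
\item For a rule $M_{s+1}$, it is $1-4\rho^2u_s^2(1-\sigma_a^2)=1-\rho^2u_a^2(1-\sigma_a^2)$.
\item For every other rule, $z\notin\{b,c\}$ and $H(b,c)=0$, so it is $1$.
\end{itemize}
If $a>T$, then~\eqref{marginal} equals $1$, as required. Suppose that $a\le T$, and put $\xi=\rho''u_a$. Where $\sigma_a=\pm1$, the function~\eqref{marginal} equals $1\mp\xi$ and $f_a(\rho'')$ equals $1\pm\xi$. The value $\sigma_a=0$ occurs only for $a=s+1$, where these two functions equal $1-\xi^2$ and $1$, and for $a=z$, where they equal $1$ and $1-\xi^2$. Their product is always the constant $1-\xi^2$. By~\eqref{update}, the scaling produces $f_a(\rho'')$.

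The assertion about ranges holds because $u_x\le u_{x-2}$ and $\lambda u_t\le\lambda u_{t-1}\le u_{s-2}$ for large $\Lambda$.
\end{proof}

\section{Finite length and the halting problem}\label{sec:programs}

A \emph{counter program} with $m$ counters is a finite directed graph, with loops allowed, that has distinct initial and final vertices. Each edge $e$ is labelled with a set $Z_e\subseteq\{1,\ldots,m\}$ and a vector $\alpha_e\in\Z^m$. The counters take values in $\Z$. The edge $e$ may be traversed when all counters in $Z_e$ are zero, and traversing it adds $\alpha_e$ to the counters. The program \emph{accepts} $k$ if the final vertex can be reached from the initial vertex with initial counters $(k,0,\ldots,0)$.

The following lemma is a standard variant of the theorem on register machines.

\begin{lemma}\label{program}
Every recursively enumerable set $\mathcal K$ is the set of nonnegative integers accepted by some counter program.
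\end{lemma}

\begin{proof}
There is a machine with finitely many nonnegative integer registers that halts from $(k,0,\ldots,0)$ if and only if $k\in\mathcal K$ (see~\cite{minsky,ss}). Each instruction, other than the halt instruction, either adds $1$ to a register, or branches according to whether a register is zero and subtracts $1$ if it is not. Additions and zero branches are edges of a counter program.

For a nonzero branch on register $c$, use an auxiliary counter that is otherwise zero, and take in succession: an edge that subtracts $1$ from $c$; a loop that moves one unit from $c$ to the auxiliary counter; an edge that requires $c$ to be zero; a loop that moves one unit back; and an edge that requires the auxiliary counter to be zero. This path can be completed if and only if $c$ was positive, and its effect is to subtract $1$ from $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
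Take a counter program for $\mathcal K$. Choose a large $T\equiv2\pmod3$, and divide $\{2,\ldots,T+3\}$ into consecutive intervals, one for each vertex, with the initial vertex first and the final vertex last. In the interval of a vertex, place first a target $t_e$ for every edge $e$ that enters the vertex, and then a source $s_e$ for every edge $e$ that leaves it. Choose these to be multiples of $3$ at distance at least $30$ from one another, from $T$, and from the ends of the intervals. Each edge $e$ determines a jump $(s_e,t_e)$.

Apply Theorem~\ref{jumps} once for each $c\in\{0,1,\ldots,m\}$, with the same large $\Lambda$ and with $\kappa=2^{-\alpha_{e,c}}$ for the jump $(s_e,t_e)$. Here $\alpha_{e,0}=0$. Let $S_*$ be the tensor product of the $m+1$ arrays. For a vector $\rho=(\rho_0,\ldots,\rho_m)$, let $f_x(\rho)$ now denote the tensor product of the functions $f_x(\rho_c)$ of the factors. The rules $M_x$, $J$, and $J'$ hold for $S_*$, where $\lambda$ is the vector of multipliers and acts coordinatewise.

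We say that $\rho$ \emph{represents} the counters $(k_1,\ldots,k_m)$ if $\rho_c=2^{-k_c}\rho_0$ for $1\le c\le m$. By~\eqref{mult}, multiplication by the multipliers of the edge $e$ adds $\alpha_e$ to the counters. Counter $c$ is zero if and only if $\rho_c=\rho_0$.

We declare all applications of the rules to be \emph{legal}, with two exceptions. The rule $M_x$ is never legal if $x>2$ is the first element of an interval. The rule $J$ of an edge $e$ is legal only if $\rho_c=\rho_0$ for all $c\in Z_e$.

Legality can be expressed by polynomials. By part (3) of Theorem~\ref{jumps}, applied in each factor, there are rational linear forms $\omega_i$ and $\zeta_{x,c}$ on the functions in direction $i$, for $x\equiv i$, $x\le T$, and $0\le c\le m$, such that
\[
\omega_i(f_y(\rho))=1,\qquad
\zeta_{x,c}(f_y(\rho))=\begin{cases}\rho_c&\text{if }x=y,\\0&\text{if }x\ne y.\end{cases}
\]
The quotients $\zeta_{x,c}/\omega_i$ are unchanged when a function is multiplied by a constant. We call them the \emph{moments} of the function. For each rule that is ever legal, the moments of the two functions on its left side are linear in $\rho$. They fill a rational linear subspace as $\rho$ ranges over all real vectors that satisfy the linear equations for legality. Let $U_i$ be the union of these subspaces over the rules that act in direction $i$.

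The set $U_i$ is the real zero set of a polynomial with rational coefficients, namely a product of sums of squares of linear forms. Substitute the moments of $g_j$ and $g_k$ into this polynomial, and multiply by $(\omega_j(g_j)\omega_k(g_k))^D$, with one large $D$ for all three directions. We obtain polynomials $\Gamma_i$ as in Section~\ref{sec:forbid}. Constant functions have zero moments, so $\Gamma_i(1,1)=0$.

Consider the following states, in which all $\rho_c$ are positive and the three functions are listed without regard to order:
\begin{align*}
C_x(\rho)&=\{f_{x-2}(\rho),\,f_{x-1}(\rho),\,f_x(\rho)\}\qquad(2\le x\le T+3),\\
P_e(\rho)&=\{f_{s_e-2}(\rho),\,f_{t_e-1}(\lambda\rho),\,f_{s_e}(\rho)\},\\
Q_e(\rho)&=\{f_{s_e-2}(\rho),\,f_{t_e-1}(\lambda\rho),\,f_{t_e}(\lambda\rho)\}.
\end{align*}
The moments of a nonconstant $f_x(\rho)$ determine $x$ and $\rho$. In particular, only $C_{T+3}$ is constant. A nonzero vector in the subspace of a rule has nonzero moments at precisely those indices $x\le T$ that occur on the left side of that rule. It follows that, at the nonconstant states in this list, the permitted scalings are exactly the legal applications of the rules. Apart from scalings that leave the state unchanged, they are
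\begin{gather*}
C_x(\rho)\longrightarrow C_{x+1}(\rho)\qquad\text{if $x$ and $x+1$ lie in the same interval},\\
C_{s_e}(\rho)\longrightarrow P_e(\rho)\qquad\text{if $\rho_c=\rho_0$ for all $c\in Z_e$},\\
P_e(\rho)\longrightarrow Q_e(\rho),\qquad Q_e(\rho)\longrightarrow C_{t_e+1}(\lambda\rho).
\end{gather*}

Let $g^{(k)}=C_2(\rho)$, where $\rho_1=2^{-k-1}$ and all other $\rho_c$ equal $1/2$. These parameters lie in the ranges of Theorem~\ref{jumps} and represent the counters $(k,0,\ldots,0)$. A permitted sequence of scalings that starts at $g^{(k)}$ moves to the right through the interval of the current vertex. It can leave this interval only by the jump of an edge whose zero tests hold, and it then arrives in the interval of the next vertex with the counters correctly updated. Every such edge is available, because the targets in an interval precede the sources. The state $C_{T+3}$ belongs to the interval of the final vertex, and can be reached from every position in that interval. Therefore some permitted sequence takes $g^{(k)}$ to the constant state if and only if the program accepts $k$.

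Apply Lemma~\ref{forbid} to $S_*$ and the polynomials $\Gamma_i$. Convert the resulting stochastic weighted array into an $n\times n\times n$ array $S$, as in Section~\ref{sec:weighted}. Convert the weighted array with state $(g^{(k)})'$ in the same way, and clear denominators to obtain $A_k$. Neither $n$ nor $S$ depends on $k$, and $A_k$ is computable from $k$. Since $n>1$, the integer array $A_k$ is not itself triply stochastic. By Lemmas~\ref{constant} and~\ref{forbid}, it has finite length if and only if $k\in\mathcal K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{undec}]
Apply Theorem~\ref{main} to a recursively enumerable set that is not recursive. This gives (1). If the function $F$ in (2) existed, then we could decide finiteness of the length by trying, in exact rational arithmetic, all sequences of at most $F(\max a_{i,j,k})$ scalings.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{diag}]
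Take $n$ from Corollary~\ref{undec}, index arrays by $\{0,\ldots,n-1\}$, and let $N=n^3$. For $p\in\Z/N\Z$, let $\pi_0(p),\pi_1(p),\pi_2(p)$ be the digits of $p$ in base $n$, beginning with the units digit. Associate to an array $A$ the $N\times N$ matrix
\[
b_{p,q}=\frac1n\,a_{\pi_0(p),\,\pi_1(q),\,\pi_2(p+q)}.
\]
On a row, column, or broken diagonal, one of the three subscripts is fixed. The other two are digits in different positions. As the digit of the running variable in the higher position varies, the higher subscript takes every value once and the lower subscript does not change. It follows that every pair of values of these two subscripts occurs exactly $n$ times.

Thus the row, column, and broken diagonal sums of the matrix are the slice sums of $A$ in directions $0$, $1$, and $2$, and the three operations on the matrix correspond to the three scalings of $A$. Multiplication of the initial matrix by $n$ has no effect after the first operation. The result now follows from Corollary~\ref{undec}.
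\end{proof}

\section{Open problems}

\begin{problem}
Is it decidable whether a positive integer array has finite cyclic length? Theorem~\ref{small} shows that no bound in terms of $n$ alone can decide this.
\end{problem}

\begin{problem}
The integer $n$ supplied by the proof of Corollary~\ref{undec} is very large. What is the least possible value? In particular, is finiteness of the length decidable for positive integer $2\times2\times2$ arrays?
\end{problem}

\begin{problem}
Suppose that the rows and columns of a positive rational matrix may be normalized one at a time, in any order. Is it decidable whether the matrix can be made doubly stochastic in finitely many such steps?
\end{problem}

\end{document}
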